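# No Free Lunch for ℓ⁰-Graph: Almost Sure Subspace Clustering Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering with the $\ell^0$-norm recovers arbitrary distinct subspaces almost surely from i.i.d. continuous data, once every subspace has one more point than its dimension. It has remained open whether an efficient algorithm can offer the same guarantee. NP-hardness does not decide this, because the hard inputs have probability zero. Indeed, lattice reduction solves several similar problems on exact continuous data.

In this paper we show that no such algorithm exists, under a cryptographic assumption. For every polynomial-time algorithm with exact real arithmetic, there are two hyperplanes in $\mathbb R^d$ with smooth densities on which it does asymptotically no better than random guessing. This holds even with $d^{0.99}$ more points per hyperplane than $\ell^0$-minimization needs. We assume weak pseudorandom functions in $\mathsf{NC}^1$ that are secure against the same kind of machine. For strongly polynomial algorithms, ordinary security suffices, so the result follows from the hardness of factoring or of learning with errors. As a consequence, no efficient decoder recovers almost every $s$-sparse vector from almost every set of $s+1$ exact linear measurements.

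## 1 Introduction

Subspace clustering partitions data that lie in a union of linear subspaces according to the subspace of each point. The efficient methods all pay for their efficiency with assumptions. Sparse Subspace Clustering (SSC) needs conditions on the angles between the subspaces and on the spread of the data [14, 25]. Algebraic clustering has cost exponential in the number of subspaces [28], and random sampling has cost exponential in their dimension [4].

Yang et al. [29] showed that these conditions disappear when the $\ell^1$-norm in SSC is replaced by the $\ell^0$-norm. Their $\ell^0$-graph is correct almost surely for any distinct subspaces and any continuous distributions, given $d_k+1$ points from each subspace of dimension $d_k$. This guarantee concerns the global optimum, while their algorithm finds a critical point. Their later "no free lunch" theorem [30] shows that a subspace-sparse representation is not much cheaper to find than an $\ell^0$ solution. It does not show that either is hard on the data for which the guarantee holds.

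The known hardness results [18, 21, 23] do not show this either, since their inputs never arise from continuous distributions. One cannot simply perturb a hard input. The perturbation must lie inside the unknown subspaces, and an algorithm with exact arithmetic can subtract the unperturbed input and inspect what is left.

There is also reason to suspect that exact continuous data are easy. Lattice reduction solves noiseless Gaussian phase retrieval, which is clustering on the two hyperplanes $y=\pm\langle \mathbf w,\mathbf x\rangle$, with one more sample than the dimension of $\mathbf w$ [3, 26]. It solves other noiseless clustering problems in spite of sum-of-squares and statistical query lower bounds [12, 31].

We prove that the guarantee of $\ell^0$-graph is nevertheless out of reach in polynomial time. The paper has one main result and two tools.

- **Hardness on Exact Continuous Data.** Two nearly orthogonal hyperplanes with nearly Gaussian densities cannot be clustered efficiently in the setting of [29]. The algorithm may use exact linear algebra, square roots, randomness and lattice reduction.
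- **Long Pseudorandom Integers with Short Formulas.** We build an integer that a short secret formula computes from public integers, and that appears to have far more entropy than the length of the formula.
- **A Stability Test for Real Computations.** We give an efficient test that detects whether a computation is sensitive to some tiny, unknown perturbation of its input. It lets the reduction predict the algorithm's output on exact data that the reduction cannot generate.

Note that hardness with noiseless continuous data is known for neural networks [11], where the piecewise structure lets the reduction produce exact samples. The lattice-based hardness of Gaussian mixtures [8] requires noise. Table 1 compares the inputs and algorithms covered by the closest results.

**Table 1.** Lower bounds for finding hidden linear structure.

| Result | Inputs | Algorithms |
|---|---|---|
| NP-hardness [21, 23], small set expansion [18] | Worst case | Polynomial time |
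| Decision tree bound [15] | Worst case | Sidedness queries only |
| Continuous LWE [8] | I.i.d., with noise | Polynomial time |
| Theorem 1 | I.i.d., continuous, exactly on the subspaces | Polynomial time, exact real arithmetic |

The next subsection fixes the model, and Section 2 states the main theorem. Sections 3 and 4 present the tools, and Section 5 combines them. The remaining proofs are in the supplementary sections after the conclusion. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{vol}$ for the volume of the parallelepiped spanned by a list of vectors. A quantity is *negligible* if it decays faster than every inverse polynomial.

### 1.1 ℓ⁰-Graph and Computation over the Reals

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ contain, in random order, $n_k$ i.i.d. points from a distribution with a density on $\mathcal S_k$, where the $\mathcal S_k$ are distinct subspaces of dimensions $d_k$. The $\ell^0$-graph is built from a solution of
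$$\min_{\boldsymbol\alpha}\|\boldsymbol\alpha\|_0\quad\text{s.t.}\quad \mathbf X=\mathbf X\boldsymbol\alpha,\ \ \mathrm{diag}(\boldsymbol\alpha)=\mathbf 0.\tag{1}$$
If $n_k\ge d_k+1$, the solution is almost surely *subspace-sparse*: each point is represented by points of its own subspace [29, Theorem 1].

Algorithms run on the *real RAM* [7]. The operations $+,-,\times,\div,\sqrt{\ }$, a sign test and a standard Gaussian draw each cost one step. Illegal operations return $0$. As usual there is no unit-cost floor function, but sign tests can read polynomially many binary digits of a bounded number. Polynomial time means $\mathrm{poly}(n,d)$ steps.

Such an algorithm is *strongly polynomial* [17] if, in addition, it takes no square roots, uses only coin flips for randomness, and keeps all numbers at polynomial bit length on rational inputs.

**Assumption 1** (*Weak Pseudorandom Functions in $\mathsf{NC}^1$*). There are functions $f_\omega:\{0,1\}^\lambda\to\{0,1\}$, with efficiently samplable keys $\omega$, that have two properties.

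1. A Boolean formula for $f_\omega$ with at most $p=\lambda^c$ nodes is efficiently computable from $\omega$, for a fixed integer $c\ge1$.
2. For any polynomial number of independent uniform inputs, the inputs labelled by $f_\omega$ are indistinguishable from the inputs labelled by independent fair bits.

"Indistinguishable" means that every polynomial-time adversary with polynomially many advice bits has negligible advantage. The adversary is a Turing machine in the *Boolean form* of the assumption, and a real RAM in the *real form*.

The Boolean form follows from each of the standard factoring, Diffie–Hellman, learning with errors and learning parity with noise assumptions [5, 13, 22]. The real form is formally stronger. We know of no real RAM attack on these constructions, but the power of that machine on Boolean inputs is an open problem [2, 10]. We therefore treat both forms.

## 2 Hardness of Almost Sure Subspace Clustering

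The *accuracy* of a partition into two clusters is the fraction of correctly labelled points, under the better of the two matchings of labels.

**Theorem 1** (*No Free Lunch on Exact Continuous Data*). Fix $\kappa\in(0,1)$. Let $\theta=d^{-\kappa/4}$, and let $r=r(d)$ be an integer with $1\le r\le d^{1-\kappa}$. Suppose that either

- $\mathcal A$ is a polynomial-time real RAM algorithm and Assumption 1 holds in the real form, or
- $\mathcal A$ is strongly polynomial and Assumption 1 holds in the Boolean form.

Then for every large $d$ there are hyperplanes $\mathcal S_1,\mathcal S_2\subset\mathbb R^d$ and distributions $\mu_1,\mu_2$ such that:

1. the unit normals satisfy $|\langle\mathbf w_1,\mathbf w_2\rangle|\le\theta$;
2. $\mu_k$ has a smooth positive density on $\mathcal S_k$, and is within total variation distance $\theta$ of the standard Gaussian on $\mathcal S_k$;
3. given $n_k=d_k+r$ i.i.d. points from each $\mu_k$, the probability that $\mathcal A$ has accuracy above $\frac12+2\theta$ is negligible.

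On the same data, (1) gives the exact clustering almost surely. Indeed, a subspace-sparse representation of one point uses at least $d-1$ points of its cluster, and these span its hyperplane. So the theorem also rules out finding a subspace-sparse representation of even one point.

A guarantee that holds with probability one depends only on null sets. The theorem therefore has consequences for the most benign models too.

**Corollary 1.** In either case of Theorem 1, no algorithm of the stated kind performs either task below with probability at least $2/3$ over its own randomness.

(a) Cluster almost every data set consisting of $d$ standard Gaussian points from each of two independent uniformly random hyperplanes.

(b) Recover $\boldsymbol\alpha$ from $(\mathbf A,\mathbf A\boldsymbol\alpha)$, for every support of size $d-1$ and Lebesgue almost every $\mathbf A\in\mathbb R^{d\times(2d-2)}$ and $\boldsymbol\alpha$ with that support.

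Some bound on $r$ is necessary, since algebraic clustering separates two hyperplanes from $O(d^2)$ points [28]. As in other lower bounds for distribution-free learning [20], the hard distributions are specially designed. They contain bumps of width $2^{-\mathrm{poly}(d)}$, with a polynomial that depends on the running time of $\mathcal A$. The theorem does not exclude running times that grow with a condition number of the distribution, or success with high probability on purely Gaussian data.

*Sketch of the Proof.* We plant points that encode secret formulas, and further points whose coordinates hold the values of these formulas. Each linear dependence within a cluster is absorbed by a tiny correction to one such coordinate. Without the corrections, the law of the data is dominated by a law that reveals nothing about most labels. The correction lies behind a string of pseudorandom digits that is longer than the running time of $\mathcal A$, and we show that $\mathcal A$ cannot react to it. The full proof is in Section 5.

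## 3 Long Pseudorandom Integers with Short Formulas

An arithmetic formula is a binary tree of additions and multiplications. Its size is its number of nodes.

**Theorem 2** (*Pseudorandom Integers*). Suppose Assumption 1 holds in either form. Fix an integer $h\ge4$, and put $M=p^h$ and $N=M^h$. For large $\lambda$, one can sample in time $\mathrm{poly}(\lambda)$:

- a list $C$ of at most $M^6$ integers, of fixed length and containing $1$;
- a formula $\Phi$ of size at most $M^6$ whose leaves are entries of $C$.

If $y$ is the value of $\Phi$, then $(C,y)$ is indistinguishable, in the same form, from $(C,y^\circ)$. Here $y^\circ$ is independent of $C$ and uniform on a fixed set of at least $2^N$ integers.

The exponent $6$ does not depend on $h$, so the apparent entropy can be any power of the formula size. This is a weak relative of the algebraic pseudorandomness discussed in [1, 16]. Long public integers at the leaves are enough for our purpose.

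The construction evaluates $f_\omega$ on many inputs at once by packing them into polynomials. Packing creates cross terms. Behrend's spheres [6] force the cross terms onto positions where other keys hide them.

Write the formula for $f_\omega$ with AND and NOT gates. Replace the $a$-th input by $X_a$, a constant $b$ by $bX_0$, and AND by a product. Replace the negation of a form $g$ of degree $e$ by $X_0^e-g$. Finally multiply by a power of $X_0$. This gives a homogeneous polynomial $F_\omega(X_0,\dots,X_\lambda)$ of degree $p$ with $F_\omega(1,s)=f_\omega(s)$. Its formula has size $O(p^2)$, and its integer coefficients have absolute sum at most $2^p$.

Let $\Omega=\{0,\dots,M-1\}^h$. The *level* of $x\in\Omega$ is $\mathrm{lev}(x)=hM^2-\|x\|^2\ge1$. Partition $\Omega$ into *classes* $\Gamma$ according to the level and to the residue $\rho(\Gamma)\in\{0,\dots,p-1\}^h$ modulo $p$.

Put $L=\lambda+\lceil p\log_2(2N)\rceil$. Draw independent uniform inputs $s_x\in\{0,1\}^\lambda$ for $x\in\Omega$, and set $s_{x,0}=1$. Draw independent keys $\omega(\Gamma,b)$. In the variables $t=(t_1,\dots,t_h)$, define
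$$E_{\Gamma,a}(t)=\sum_{x\in\Gamma}s_{x,a}\,t^{(x-\rho(\Gamma))/p},$$
$$Y(t)=\sum_\Gamma\ \sum_{0\le b<\mathrm{lev}(\Gamma)L}2^b\,t^{\rho(\Gamma)}F_{\omega(\Gamma,b)}(E_{\Gamma,0},\dots,E_{\Gamma,\lambda}).\tag{2}$$
Substitute $t_j=W^{M^{j-1}}$, where $W=2^{hM^2L}$. The list $C$ consists of $0$, $\pm1$, the powers $2^b$, and the values of all $t^{\rho(\Gamma)}$ and $E_{\Gamma,a}$. The formula $\Phi$ is (2). The proof of Theorem 2 is in Supplement A.

## 4 Stability of Real Computations

A *computation tree* of depth $T$ on $\mathbb R^m$ computes values $g_1,\dots,g_T$. Each value is an input coordinate, a real constant, or the result of $+,-,\times,\div,\sqrt{\ }$ on earlier values. The signs of the earlier values determine each instruction and the final discrete output. A real RAM with fixed randomness and discrete output is such a tree. We assume $T\ge m$.

The tree is *$\delta$-stable at $\mathbf y$* if its output is constant on $\{\mathbf y+\mathbf z:\|\mathbf z\|_\infty<\delta\}$. Comparing outputs at random nearby points cannot certify stability, because the output may change only on a hypersurface. Algorithm 1 watches the intermediate values instead, at a random scale. Put
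$$R=2^{20T},\qquad B=T(2T+4).$$

> **Algorithm 1: Stability Test**
>
> **Input:** a tree of depth $T$, a point $\mathbf y\in\mathbb R^m$, and $\delta>0$.
>
> 1. Draw $b\in\{1,\dots,B\}$, $u\in[1,2]$ and $\boldsymbol\xi\in[0,1]^m$, uniformly and independently. Set $\mathbf z=\delta R^bu\,\boldsymbol\xi$.
> 2. Run the tree at $\mathbf y$ and at $\mathbf y+\mathbf z$.
>
> **Output:** reject if some $g_i$ has different signs in the two runs, or satisfies $|g_i(\mathbf y+\mathbf z)|>2|g_i(\mathbf y)|$.

**Theorem 3** (*Instability Is Detectable*). For every tree, the following hold.

(a) If the tree is not $\delta$-stable at $\mathbf y$, the test rejects with probability at least $1/(4B)$.

(b) Suppose the coordinates of $\mathbf y$ are independent, and each is uniform on a set of at least $2^{7T}$ numbers with pairwise distances at least $\gamma=\delta R^{B+1}$. Then the test rejects with probability at most $2^{-T}$.

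Together, the two parts show that an efficient computation is stable at a pseudorandom point. The theorem is unconditional, and its proof is in Supplement B.

## 5 The Hard Instances

Let $T=\mathrm{poly}(d)$ be a bound on the running time of $\mathcal A$, plus $10d^2$. Fix $h\ge4$ so that $d^{\kappa h/40}\ge7T$ for large $d$. Let $\lambda$ be the largest integer with $3M^{18}\le d^{\kappa/2}$. For large $d$ we then have $M\ge d^{\kappa/40}$, $N\ge7T$ and $\lambda=d^{\Theta(1)}$.

Draw $m=2r$ independent triples $(C_{kl},\Phi_{kl},y_{kl})$ from Theorem 2, for $k\in\{1,2\}$ and $l\le r$. Cluster $k$ *owns* the formulas $\Phi_{kl}$. An object is *public* if it depends only on the lists $C_{kl}$.

### 5.1 Encoding the Formulas by Labels

As in Valiant's simulation of formulas by determinants [27], each formula can be evaluated by a linear recurrence
$$a_0=1,\qquad a_j=\sum_{i<j}\sum_{c\in C}b_{jic}\,c\,a_i\quad(1\le j\le M^6),\qquad b_{jic}\in\{0,1\}.$$
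To multiply an available value by a leaf, use one line. For a product of subformulas, multiply by the two in turn. For a sum, multiply by each and add the results. Pad by copying, so that the last value is $y$.

Now split every sum into its partial sums. Each new line adds a single term or omits it. So it has two public options, and the secret formula only determines which is correct.

Concatenate the $2r$ recurrences, sharing $a_0$. This gives $q\le2rM^{18}$ lines
$$a_j=\Lambda_{j,\beta}(a_0,\dots,a_{j-1}),\qquad\beta\in\{0,1\},$$
with public linear forms $\Lambda_{j,\beta}$. Note that $q+r\le d^{1-\kappa/2}$. Let $o(k,l)$ be the last line of $\Phi_{kl}$. On each line, give the correct option to the owner and the other option to the other cluster.

Rescale each $a_j$ by $\eta^j$, which multiplies the coefficient of $a_i$ in line $j$ by $\eta^{j-i}$. Choose a fixed $\eta=2^{-\mathrm{poly}(d)}$ so small that all rescaled forms have norm at most $d^{-3}$, and $\hat y_{kl}=\eta^{o(k,l)}y_{kl}$ has absolute value at most $1$.

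In $\mathbb R^d$, with basis $\mathbf e_0,\dots,\mathbf e_{d-1}$, identify the rescaled forms with their coefficient vectors. Define the *atoms* and *markers*
$$\mathbf v_{j,\beta}=\mathbf e_j-\Lambda_{j,\beta},\qquad \mathbf v^*_{kl}=\mathbf e_{o(k,l)}-\hat y_{kl}\mathbf e_0 .$$
Let $\mathbf V_k$ be the matrix of the $q$ atoms given to cluster $k$. Its singular values are at least $1/2$.

These atoms and the markers $\mathbf v^*_{kl}$ are supported on coordinates $0,\dots,q$. They are all orthogonal to the nonzero vector $(a_0,\dots,a_q)$ computed with the options of cluster $k$. Hence
$$\mathbf v^*_{kl}=\mathbf V_k\mathbf c_{kl}\quad\text{with}\quad\|\mathbf c_{kl}\|\le4.\tag{3}$$

### 5.2 The Hyperplanes and the Distributions

Set
$$\delta=\eta^qR^{-B-1},\qquad\sigma=2^{-d}\delta,\qquad\tau=2^{-d}\sigma .$$
Perform the following steps independently for $k=1,2$.

1. Draw a unit vector $\mathbf w_k$ with density proportional to $\exp(-\|\mathbf V_k^\top\mathbf w\|^2/2\sigma^2)$ on the sphere. Let $\mathcal S_k=\mathbf w_k^\perp$, and let $\Pi_k$ be the orthogonal projection onto it.
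2. For each atom $\mathbf v$ of cluster $k$, draw a *center* from $\mathcal N(\Pi_k\mathbf v,\sigma^2\Pi_k)$. Let $\mathbf U_k$ be the matrix of these $q$ centers.
3. For each marker, draw a standard Gaussian $\mathbf g_{kl}$ in $\mathbf e_0^\perp$. Its center is $\mathbf v^*_{kl}+\sigma\mathbf g_{kl}-z_{kl}\mathbf e_0$, where the *correction*
$$z_{kl}=\langle\mathbf w_k,\mathbf v^*_{kl}+\sigma\mathbf g_{kl}\rangle/\langle\mathbf w_k,\mathbf e_0\rangle\tag{4}$$
puts the center in $\mathcal S_k$.
4. Define
$$\mu_k=(1-\theta)\,\mathcal N(\mathbf 0,\Pi_k)+\frac{\theta}{q+r}\sum_{\text{centers }\mathbf u}\mathcal N(\mathbf u,\tau^2\Pi_k).$$

Property 2 of Theorem 1 holds by construction. Points from the first component are called *bulk points*.

### 5.3 Removing the Linear Dependences

Draw $n_k=d-1+r$ points from each $\mu_k$, and record their components. If a center is used $j\ge1$ times, its points are a fixed linear function of their sample mean and of $j-1$ orthonormal contrasts. After division by $\tau$, the contrasts are i.i.d. $\mathcal N(\mathbf 0,\Pi_k)$ and independent of the mean.

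We make two changes, each negligible in total variation.

- We condition on every center being used. Each has expected count at least $d^{\kappa/4}$.
- We replace each sample mean by its center. Given $\mathbf w_k$, the center is Gaussian on $\mathcal S_k$ with some covariance $\Sigma\succeq\sigma^2\Pi_k$. For markers this holds because the lift from $\mathbf e_0^\perp$ to $\mathcal S_k$ along $\mathbf e_0$ does not decrease lengths. The sample mean has the same expectation and covariance $\Sigma+(\tau^2/j)\Pi_k$. The two laws are therefore at distance $O(\sqrt d\,\tau^2/\sigma^2)$.

Call the resulting law $\mathbb P$. Let $\mathbf Z_k$ consist of the columns of $\mathbf U_k$, the normalized contrasts and the bulk points of cluster $k$. It has $n_k-r=d-1$ vectors, and $\pm\mathbf w_k$ is their unit normal.

For $\mathbf y\in\mathbb R^m$, let $\mathbf X(\mathbf y)$ be the data matrix assembled from $\mathbf Z_1,\mathbf Z_2$ in which the mean of each marker is $\mathbf e_{o(k,l)}+\sigma\mathbf g_{kl}$ minus the $(k,l)$ coordinate of $\mathbf y$ times $\mathbf e_0$. The actual data under $\mathbb P$ are $\mathbf X(\hat{\mathbf y}+\mathbf z)$.

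The *reference law* $\mathbb Q$ differs from $\mathbb P$ only in the $\mathbf Z_k$. Under $\mathbb Q$, their vectors are independent Gaussians in all of $\mathbb R^d$, with law $\mathcal N(\mathbf v,\sigma^2\mathbf I)$ for an atom $\mathbf v$ and $\mathcal N(\mathbf 0,\mathbf I)$ otherwise. We still define $\pm\mathbf w_k$ as the unit normal of $\mathbf Z_k$, and $\mathbf z$ by (4). Both laws include the randomness of $\mathcal A$.

**Proposition 1.**

(a) Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\le d^{O(1)}\,\mathbb Q(\mathcal E)^{1/3}$.

(b) Under $\mathbb Q$, except with negligible probability, $\|\mathbf z\|_\infty<\delta$ and $|\langle\mathbf w_1,\mathbf w_2\rangle|\le\theta$.

The proof is in Supplement C.

### 5.4 Proof of Theorem 1

Let $\mathcal T$ be the tree $\mathbf y\mapsto\mathcal A(\mathbf X(\mathbf y))$. Its constants include the entries of $\mathbf X(\mathbf 0)$ and the randomness of $\mathcal A$. Its depth is at most $T$, however long the numbers in the construction are. Pad it to depth $T$.

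**Sampling the tree publicly.** Let $\mathbb Q'$ be the variant of $\mathbb Q$ in which the component counts are independent Poisson variables, with means $n_k$ times the mixture weights. The experiment *aborts* if some center is unused or the total count is not $n=n_1+n_2$.

The law $\mathbb Q$ is $\mathbb Q'$ conditioned on not aborting and on each cluster having $n_k$ points. This event has probability $\Omega(1/d)$, independently of the formulas. So an event that is negligible under $\mathbb Q'$ is negligible under $\mathbb Q$.

Under $\mathbb Q'$, all $2q$ atoms are treated alike, whichever cluster they belong to. The bulk points of both clusters are standard Gaussians in $\mathbb R^d$. Hence $\mathcal T$ is independent of the formulas given the public lists, and it can be sampled efficiently from those lists, up to exponentially small error in the counts.

**The tree is stable.** Consider the following distinguisher for the $2r$ pairs $(C_{kl},y_{kl})$. It samples $\mathcal T$ and, unless the experiment aborts, runs Algorithm 1 at $\hat{\mathbf y}$.

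Suppose the $y_{kl}$ are replaced by the $y^\circ_{kl}$. Then the coordinates of $\hat{\mathbf y}$ are independent of each other and of $\mathcal T$. Each is uniform on at least $2^{7T}$ numbers with pairwise distances at least $\eta^q=\delta R^{B+1}$. By Theorem 3(b), the test rejects with probability at most $2^{-T}$.

By Theorem 2 and a hybrid argument over the pairs, it also rejects with negligible probability on the true $y_{kl}$. By Theorem 3(a), the probability that $\mathcal T$ is not $\delta$-stable at $\hat{\mathbf y}$ is at most $4B$ times larger, and so is negligible.

**The strongly polynomial case.** Here the distinguisher must be a Turing machine. It can generate the points of a component without square roots, by adding $\tau(\mathbf g_i-\bar{\mathbf g})$ to their mean, where the $\mathbf g_i$ are standard Gaussians with average $\bar{\mathbf g}$. It is then a tree of some depth $T'=\mathrm{poly}(d)$, without square roots, in its Gaussian and uniform variables.

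As a function of one of these variables, each value on each of the at most $3^{T'}$ paths is rational of degree at most $2^{T'}$. So the output changes at no more than $2^{O(T')}$ points. Rounding the variables to $O(T')$ bits, one at a time, therefore changes the rejection probability by an exponentially small amount.

The rounded variables can be sampled from coins with exponentially small error. Both runs of $\mathcal A$ now have rational inputs of polynomial length, so they take polynomial time on a Turing machine.

**The uncorrected data are useless.** Under $\mathbb Q'$, condition on the formulas, on $\mathcal T$, and on the positions of the bulk points. The labels of the bulk points are independent fair bits.

Except with negligible probability, at most $2\theta n$ points are not bulk points. By Hoeffding's inequality, the number of bulk points on which $\mathcal T(\hat{\mathbf y})$ is correct is within $\theta n$ of half their number, except with probability $2e^{-2\theta^2n}$. So $\mathcal T(\hat{\mathbf y})$ has accuracy at most $\frac12+2\theta$, except with negligible probability.

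**Combining the bounds.** By Proposition 1, the following all hold under $\mathbb P$, except with negligible probability:

- $\mathcal T$ is $\delta$-stable at $\hat{\mathbf y}$, and $\|\mathbf z\|_\infty<\delta$;
- $\mathcal T(\hat{\mathbf y})$ has accuracy at most $\frac12+2\theta$;
- $|\langle\mathbf w_1,\mathbf w_2\rangle|\le\theta$.

The output of $\mathcal A$ on the actual data is then $\mathcal T(\hat{\mathbf y}+\mathbf z)=\mathcal T(\hat{\mathbf y})$. This proves properties 1 and 3 for the random instance of Section 5.2. Averaging gives a fixed instance with all three properties. ∎

## 6 Conclusion

The almost sure guarantee of $\ell^0$-graph cannot be met in polynomial time under Assumption 1, already for two hyperplanes. The hardness holds on exact i.i.d. continuous data, where general position is automatic and lattice reduction is available. An efficient method must therefore assume more about the subspaces or the distributions, or use more points.

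For two hyperplanes, the number of points needed by an efficient distribution-free method lies between $d+d^{1-\kappa}$ per cluster and $O(d^2)$. We leave open its exact order, and whether many subspaces remain hard with an arbitrary polynomial number of exact continuous samples.

## Supplement A: Proof of Theorem 2

**Size.** There are at most $p^h\cdot hM^2=hM^3$ classes, each with at most $hM^2L$ keys, and $L=O(p\log p)$. So $\Phi$ and $C$ have size $O(M^5p^3\log p)$. This is at most $M^6$ for large $\lambda$, since $M\ge p^4$. Every polynomial arising in (2) has at most $N$ monomials and coefficients of polynomial length. Hence everything is computable in time $\mathrm{poly}(\lambda)$.

**Cross terms.** Order the factors of each monomial of $F_\omega$ to obtain a $p$-linear form $\widetilde F_\omega$ whose diagonal is $F_\omega$. It is bounded by $2^p$ on $0/1$ vectors. For a class $\Gamma$,
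$$t^{\rho(\Gamma)}F_\omega(E_{\Gamma,0},\dots,E_{\Gamma,\lambda})=\sum_{x_1,\dots,x_p\in\Gamma}\widetilde F_\omega\big((1,s_{x_1}),\dots,(1,s_{x_p})\big)\,t^{(x_1+\dots+x_p)/p}.$$
Each exponent is an integer point of $\Omega$, since the $x_j$ are congruent modulo $p$.

A constant tuple $(x,\dots,x)$ contributes $f_\omega(s_x)t^x$. Any other tuple consists of points on a sphere that are not all equal. Their average has strictly smaller norm, and so strictly higher level.

Thus, for $x$ in a class $\Gamma$ of level $i$, the coefficient of $t^x$ in $Y$ is
$$Y_x=\sum_{0\le b<iL}2^bf_{\omega(\Gamma,b)}(s_x)+J_x .\tag{5}$$
The integer $J_x$ depends only on the inputs and on keys of levels below $i$. It satisfies
$$|J_x|\le2^{(i-1)L}\,2^p\sum_{\Gamma'}|\Gamma'|^p\le2^{(i-1)L}(2N)^p\le2^{iL-\lambda}.$$

**Hybrids.** Let $H_i$ consist of all inputs $s_x$ and all coefficients, where every $Y_x$ of level above $i$ is replaced by an independent uniform integer in $[0,2^{\mathrm{lev}(x)L})$. The true distribution is $H_{hM^2}$.

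In $H_i$, keys of level above $i$ do not appear. By (5), a key of level $i$ appears only through its values $f_\omega(s_x)$ on the uniform inputs of its class. Assumption 1 lets us replace these values by fair bits, one key at a time, with the reduction sampling everything else.

The sums in (5) at level $i$ are now independent and uniform in $[0,2^{iL})$. Deleting each $J_x$ then costs at most $2^{-\lambda}$ in total variation, and the result is $H_{i-1}$. There are polynomially many steps in all, so $H_{hM^2}$ and $H_0$ are indistinguishable.

The list $C$ depends only on the inputs. In $H_0$, the coefficients are independent of the inputs and lie in $[0,W)$. They are the $N$ digits in base $W$ of the resulting integer $y^\circ$. Each is uniform on at least two values, so $y^\circ$ is uniform on a fixed set of at least $2^N$ integers. ∎

## Supplement B: Proof of Theorem 3

Put $\Delta=2^T$. We use three facts.

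**Distortion.** Let $f$ be holomorphic and zero-free on $|\zeta|<\rho$, and suppose it takes each value at most $v$ times. Then $|f(\zeta)/f(0)|$ and its reciprocal are at most $\big(\frac{\rho+|\zeta|}{\rho-|\zeta|}\big)^{2v}$ [19, Chapter 5]. In particular,
$$\big|\log|f(\zeta)/f(0)|\big|\le5v|\zeta|/\rho\qquad\text{for }|\zeta|\le\rho/2.\tag{6}$$
This also holds for nonzero constants.

**An integral.** If $u$ is uniform on a real interval of length $1$ and $a\in\mathbb C$, then
$$\mathbb E\log\big(1+2/|u-a|\big)\le2\int_0^{1/2}\log(1+2/s)\,ds<3.\tag{7}$$

**Degree.** Take an open complex polydisc centered at a real input, or a disc in a real direction through that input. Follow the instructions executed at the center. Call a value *clean* if it is holomorphic on this domain and is either zero-free or identically zero. If $g_1,\dots,g_{i-1}$ are clean, then $g_i$ is holomorphic, and all real points of the domain execute the same first $i$ instructions.

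On such a disc, with coordinate $\zeta$, each instruction is an equation of degree at most two in $(\zeta,g_1,\dots,g_i)$. For an illegal operation or a square root of zero, we use the equation $g_j=0$. The Jacobian in $(g_1,\dots,g_i)$ is triangular with nonzero diagonal. So the graph of these functions lies in a one-dimensional irreducible component of the solution set.

By Bézout's inequality [9, Chapter 8], the components have total degree at most $\Delta$. Projecting to the plane gives $\Psi(\zeta,g_i(\zeta))=0$ for an irreducible polynomial $\Psi$ of degree at most $\Delta$. For given signs of $g_1,\dots,g_{i-1}$, there are at most $\Delta$ possibilities for $\Psi$ up to scale.

Let $\pi$ be a polynomial with $g_i\not\equiv\pi$. By irreducibility, $\Psi(\zeta,\pi(\zeta))$ is a nonzero polynomial. It vanishes at the zeros of $g_i-\pi$, with at least their multiplicity. Hence a nonconstant $g_i$ takes each value at most $\Delta$ times. If $\deg\pi\le\Delta$, a nonconstant holomorphic quotient $g_i/\pi$ takes each value at most $\Delta^2$ times.

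**Proof of (b).** Fix $\mathbf z$, which satisfies $\|\mathbf z\|_\infty\le2\gamma/R$. Move from $\mathbf y$ to $\mathbf y+\mathbf z$ one coordinate at a time. At each move, condition on the other coordinates.

Call a value of the moving coordinate *bad* if some $g_i$ is not clean on the open disc of radius $\gamma/2$ around it. The first such $g_i$ has a zero in the disc, and this zero is a root of the nonzero polynomial $\Psi(\zeta,0)$.

Over all steps, signs and choices of $\Psi$, there are at most $T3^T\Delta^2\le2^{5T}$ such roots. The discs are disjoint, so the coordinate is bad with probability at most $2^{-2T}$.

If it is not bad, the move preserves all signs. By (6), it multiplies each $|g_i|$ by at most $e^{20\Delta/R}\le2^{1/m}$. So the test rejects with probability at most $m2^{-2T}\le2^{-T}$.

**Proof of (a).** Let $\mathcal D_i$ be the open polydisc around $\mathbf y$ of radius $\delta R^{(2T+4)(T-i)}$. If every $g_i$ were clean on $\mathcal D_i$, the tree would be $\delta$-stable. Take the first $i$ for which this fails. Write $g=g_i$, and let $\rho$ be the radius of $\mathcal D_i$.

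Then $g$ is holomorphic on $\mathcal D_{i-1}$, whose radius is $\rho R^{2T+4}$, and the tree computes $g$ at all real points there. It is not identically zero, and $g(\mathbf y+\mathbf z^*)=0$ for some complex $\mathbf z^*$ with $\|\mathbf z^*\|_\infty<\rho$.

If $g(\mathbf y)=0$, the test rejects almost surely whenever $\delta R^b=\rho R^2$. So assume $g(\mathbf y)\ne0$.

*Step 1: a random line has a nearby zero.* Expand
$$g(\mathbf y+\mathbf z)/g(\mathbf y)=1+\sum_{j\ge1}G_j(\mathbf z)$$
into homogeneous parts. The left side vanishes at $\mathbf z^*$, so $|G_j(\mathbf z^*)|\ge2^{-j}$ for some $j$.

Replace the coordinates of $\mathbf z^*/\rho$ by those of $\boldsymbol\xi$, one at a time. At each step, factor $G_j$ in the variable being replaced. For a root $a$, an old coordinate $x$ and a new coordinate $\xi$, we have $|x-a|/|\xi-a|\le1+2/|\xi-a|$. By (7),
$$\mathbb E\log^+\big|G_j(\mathbf z^*/\rho)/G_j(\boldsymbol\xi)\big|\le3mj .$$
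By Markov's inequality, with probability at least $1/2$,
$$|G_j(\boldsymbol\xi)|\ge(2e^{6m}\rho)^{-j}.\tag{8}$$

Fix such a $\boldsymbol\xi$, and put $f(\zeta)=g(\mathbf y+\zeta\boldsymbol\xi)/g(\mathbf y)$. Suppose $f$ had no zero in $|\zeta|<\rho R$. Then (6) would give $|f|\le2$ on $|\zeta|\le\rho R/(8\Delta)$, and Cauchy's estimate would give $|G_j(\boldsymbol\xi)|\le(16\Delta/(\rho R))^j$. This contradicts (8), because $R>32e^{6m}\Delta$.

*Step 2: the zero forces growth at some scale.* Let $\nu_a$ be the number of zeros of $f$ in $|\zeta|\le\rho R^{2a+1}$, with multiplicity. We have $\nu_0\ge1$ and $\nu_{T+1}\le2^T$. So some $a\in\{0,\dots,T\}$ has $\nu_{a+1}\le2\nu_a$.

With probability $1/B$, the test chooses $\delta R^b=\rho R^{2a+2}$. Rescale $\zeta$ so that $\rho R^{2a+1}=1$. The test then evaluates $f$ at $\zeta=Ru$. Write
$$f(\zeta)=f_0(\zeta)\prod_{|x|\le R^2}(1-\zeta/x),$$
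where $x$ runs over the zeros of $f$. We bound three groups of factors.

- The function $f_0$ is zero-free on $|\zeta|<R^2$, and $f_0(0)=1$. By (6) with $v=\Delta^2$, we have $|f_0(Ru)|\ge1/2$.
- Each of the $\nu_a$ zeros with $|x|\le1$ gives a factor of modulus at least $R-1$.
- There are at most $\nu_a$ other zeros in the product. Each satisfies $|1-Ru/x|^{-1}\le1+2/|u-x/R|$. By (7) and Markov's inequality, their factors have product of modulus at least $e^{-6\nu_a}$ with probability at least $1/2$.

In that case
$$|f(Ru)|\ge\tfrac12\big((R-1)e^{-6}\big)^{\nu_a}>2,$$
and the test rejects. The total probability is at least $\frac12\cdot\frac1B\cdot\frac12$. ∎

## Supplement C: Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1(a).** Condition on the formulas and the counts. Consider one cluster, and drop the index $k$. Let $\varphi$ be the density of $\mathbf Z$ under $\mathbb Q$.

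The restriction of the density of $\mathcal N(\mathbf v,s^2\mathbf I)$ to $\mathbf w^\perp$ equals the density of $\mathcal N(\Pi\mathbf v,s^2\Pi)$ times $(2\pi s^2)^{-1/2}e^{-\langle\mathbf w,\mathbf v\rangle^2/2s^2}$. By our choice of the density of $\mathbf w$, the joint law of $(\mathbf w,\mathbf Z)$ under $\mathbb P$ is therefore proportional to $\varphi(\mathbf Z)\,d\mathbf Z\,d\mathbf w$, with $\mathbf Z\in(\mathbf w^\perp)^{d-1}$.

The linear Blaschke–Petkantschin formula [24, Theorem 7.2.1] states that, for measurable $\psi\ge0$ and a constant $c_d$,
$$\int_{(\mathbb R^d)^{d-1}}\psi\,d\mathbf Z=c_d\int_{\|\mathbf w\|=1}\int_{(\mathbf w^\perp)^{d-1}}\psi(\mathbf Z)\,\mathrm{vol}(\mathbf Z)\,d\mathbf Z\,d\mathbf w .$$
It follows that the likelihood ratio of $\mathbf Z$ is
$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\mathrm{vol}(\mathbf Z)^{-1}}{\mathbb E_{\mathbb Q}\,\mathrm{vol}(\mathbf Z)^{-1}} .\tag{9}$$

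Under $\mathbb Q$, Gram–Schmidt gives $\mathrm{vol}(\mathbf Z)=\mathrm{vol}(\mathbf U)\prod_{j=2}^{d-q}\chi_j$. The factors are independent, and $\chi_j$ is a chi variable with $j$ degrees of freedom. From $\mathbb E\chi_j^{-s}=2^{-s/2}\Gamma(\frac{j-s}2)/\Gamma(\frac j2)$ we obtain
$$\frac{(\mathbb E\chi_j^{-3/2})^{2/3}}{\mathbb E\chi_j^{-1}}=1+O(1/j)\qquad(j\ge2).$$
The product of these ratios is $d^{O(1)}$.

Since $\sigma\le2^{-d}$, outside an event of probability at most $e^{-1/\sigma}$ the $j$-th column of $\mathbf U$ is within $2d^{-3}$ of $\mathbf e_j$ for all $j$. In that case $\mathrm{vol}(\mathbf U)\in[\frac12,2]$.

Moreover, each Gram–Schmidt length of $\mathbf U$, given the earlier columns, is $\sigma$ times a noncentral chi variable with at least $d/2$ degrees of freedom. Such a variable stochastically dominates the central one, so $\mathbb E\,\mathrm{vol}(\mathbf U)^{-3}\le\sigma^{-3q}$. By Cauchy–Schwarz, the exceptional event contributes at most $\sigma^{-3q/2}e^{-1/(2\sigma)}=o(1)$ to $\mathbb E\,\mathrm{vol}(\mathbf U)^{-3/2}$.

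Hence $\mathbb E\,\mathrm{vol}(\mathbf U)^{-3/2}=O(1)$ and $\mathbb E\,\mathrm{vol}(\mathbf U)^{-1}=\Omega(1)$. So (9) has $L^{3/2}(\mathbb Q)$ norm $d^{O(1)}$, uniformly in the conditioning. The same holds for the product of the two independent ratios. Hölder's inequality gives the claim. ∎

**Proof of Proposition 1(b).** Except with negligible probability, $\|\mathbf U_k-\mathbf V_k\|\le2\sigma d$ and $\|\mathbf g_{kl}\|\le d$ for all $k,l$. The projection of $\mathbf e_0$ onto the orthogonal complement of the columns of $\mathbf U_k$ then has length at least $1/2$.

Given $\mathbf U_1,\mathbf U_2$, the normals are independent and, up to sign, uniform on the unit spheres of these complements. The complements have dimension at least $d/2$. So $|\langle\mathbf w_k,\mathbf e_0\rangle|\ge2^{-d/2}$ and $|\langle\mathbf w_1,\mathbf w_2\rangle|\le\theta$, except with negligible probability.

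By (3),
$$|\langle\mathbf w_k,\mathbf v^*_{kl}\rangle|=|\langle\mathbf w_k,(\mathbf V_k-\mathbf U_k)\mathbf c_{kl}\rangle|\le8\sigma d .$$
Then (4) gives $|z_{kl}|\le9\sigma d\,2^{d/2}<\delta$. ∎

**Proof of Corollary 1.** (a) Take $r=1$. In the random instance of Section 5.2, the normals have a joint density. Given the normals, the points have a joint density on their hyperplanes. So the law of the labelled data is absolutely continuous with respect to the Gaussian model. An algorithm for (a) would succeed on that instance with probability at least $2/3$, contrary to Section 5.4.

(b) We use a decoder to solve (a). For each $j\ne1$, let $\mathbf A$ consist of all points other than $\mathbf x_1$ and $\mathbf x_j$. Run the decoder on $(\mathbf A,\mathbf x_1)$, and keep its answer if it is a representation of $\mathbf x_1$ with at most $d-1$ nonzero entries.

A set of at most $d-1$ other points almost surely fails to span the hyperplane of $\mathbf x_1$, unless it is the rest of that cluster. Its span then misses $\mathbf x_1$ almost surely. So any answer that is kept gives the true clustering.

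Now suppose $\mathbf x_j$ is in the other cluster. Then $\mathbf A$ has $d-1$ points from each hyperplane, so it has a Lebesgue density by the argument for (9). Given $\mathbf A$, the $d-1$ coefficients of $\mathbf x_1$ also have a density. The decoder therefore succeeds for this $j$ with probability at least $2/3$, for almost every data set. ∎
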